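# Keeping a Stack with Uncoupled Analog Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Šíma simulated deterministic pushdown automata with constant overhead by binary-state networks with two extra analog neurons, which pass the stack contents back and forth. We ask whether such an exchange is necessary. Call a network *uncoupled* if no edge joins two distinct analog neurons. We exhibit a deterministic context-free language that requires time $\Omega(n\log n)$ on every uncoupled network, whatever its real weights and however many analog neurons it has. The bound is tight: a fixed number of uncoupled analog neurons with computable weights can simulate $T$ steps of any multitape Turing machine in time $O(T\log T)$. For a stack, the links between analog neurons are thus worth exactly a logarithmic factor of time.

**Keywords:** Recurrent neural network · Diagonal recurrence · Pushdown store · Time complexity · Kolmogorov complexity

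## 1 Introduction

Recurrent networks of saturated-linear neurons simulate Turing machines when their weights are rational [12], and they decide arbitrary languages when their weights are real [11]. To measure how much analog memory such computations need, Šíma studied binary-state networks with $\alpha$ extra analog neurons ($\alpha$ANNs). He showed that a 2ANN with rational weights simulates a deterministic pushdown automaton in twelve steps per transition [13], and that 3ANNs simulate Turing machines in linear time [14].

In the simulation of [13], the stack contents never stay in one place. One neuron has self-loop weight $1/2$ and pushes, the other has self-loop weight $2$ and pops, and the real number encoding the stack is copied between them. Is it the second neuron that matters, or the possibility of copying?

We therefore consider *uncoupled* networks, in which an analog neuron receives input only from itself and from binary neurons. Binary neurons may still test linear combinations of all the analog states. Every 1ANN is uncoupled, and diagonal recurrences of this kind are also used in practice [6]. We are not aware of earlier work on the time that this restriction costs.

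We prove that every uncoupled network needs time $\Omega(n\log n)$ to carry out $n$ stack operations while reporting the top symbol. The proof makes no assumption on the weights, on the precision, or on the number of analog neurons. The counting arguments that give real-time lower bounds for analog recognizers [8] cannot yield this result, since they apply equally to coupled networks. In the other direction, we simulate multitape Turing machines by uncoupled networks with logarithmic overhead. The worst-case time complexity of deterministic context-free languages in this model is therefore $\Theta(n\log n)$.

The closest earlier lower bound is [13, Theorem 1], which is repeated in [14] and used in [15]. It asserts that no 1ANN with real weights accepts $\{0^n1^n\mid n\ge1\}$. We cannot build on it, because it is false as stated (see Section 2). The case $\alpha=1$ of our theorem does separate one analog neuron from two by a deterministic context-free language, for computations in linear time and for rational and real weights alike.

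Our two bounds parallel those of Pippenger and Fischer for oblivious Turing machines [10]. The lower bound belongs to the family of overlap arguments [2], in their information-theoretic form [9], and its intuition resembles that of the bandwidth bound for harmonic broadcasting [3]. The new difficulty is that exact comparisons with real thresholds can inspect arbitrarily remote digits of the analog states. The upper bound uses the blocks of doubling size from [4, 10] and the storage of advice in a real weight from [11]. It must also prevent collisions in a time-invariant filter, a problem that is solved in [7] for a different model, with quadratic overhead.

Section 2 fixes the model. Sections 3 and 4 prove the lower and the upper bound, respectively, and Section 5 lists what remains open.

## 2 Neural Networks with Uncoupled Analog Units

We use the model of [13]. An $\alpha$ANN $\mathcal N$ has neurons $1,\dots,s$, of which the first $\alpha$ are *analog*, with states in $\mathbb I=[0,1]$, and the others are *binary*. Starting from a fixed state in $\{0,1\}^s$, all neurons compute in parallel their excitations
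$$\xi_j^{(t)}=w_{j0}+\sum_{i=1}^s w_{ji}\,y_i^{(t)},$$
where the weights $w_{ji}$, including the biases $w_{j0}$, are real. A binary neuron takes the state $y_j^{(t+1)}=1$ if $\xi_j^{(t)}\ge0$, and the state $0$ otherwise. An analog neuron takes the state $\min(1,\max(0,\xi_j^{(t)}))$, and it *saturates* if $\xi_j^{(t)}\notin\mathbb I$. The network is *uncoupled* if $w_{ji}=0$ for all distinct $i,j\le\alpha$.

Three binary neurons serve for input and output. Whenever nxt fires, the neuron out tells whether the word read so far is accepted. The next input bit is then placed on inp for the following step, and inp is $0$ at all other times. The *time* $T(n)$ is the latest instant at which a word of length $n$ is decided. We use the same protocol for Turing machines.

We read the pairs $00$, $01$, $10$, $11$ as the *operations* `push(0)`, `push(1)`, `pop`, `skip` on an initially empty stack. A `skip` does nothing, and neither does a `pop` on the empty stack. Let $L_{\rm st}\subseteq\{0,1\}^*$ consist of the sequences of operations after which the stack has $1$ on top. This language is accepted by a real-time deterministic pushdown automaton. By the proof of [13, Theorem 2], a coupled 2ANN with rational weights accepts it in time $O(n)$.

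*Remark.* The proof of [13, Theorem 1] infers $|w_{11}|<1$ from the fact that the analog state stays in $(0,1)$. However, the binary neurons can keep it there. Take $w_{11}=1$ and $y_1=(1+z)/3$, with $z$ initialized to $0$. Add $\sqrt2-1$ to $z$ on input $0$ and subtract it on input $1$. After threshold tests, correct $z$ by $\pm1$ if necessary, so that it returns to $[0,1)$. Then $z\le0$ holds exactly when equally many zeros and ones have been read. Together with a finite automaton for $0^+1^+$, this gives a 1ANN accepting $\{0^n1^n\mid n\geq 1\}$.

All logarithms below are binary.

## 3 Uncoupled Analog Neurons Cannot Keep a Stack in Linear Time

The idea is to watch the binary neurons. As long as they behave identically in two computations, the difference of the states of an analog neuron is multiplied by its self-loop weight in each step, or is erased by saturation. The network cannot stop this drift. We show that, apart from a small amount of information, threshold tests detect only differences of certain special magnitudes, and a drifting difference seldom has such a magnitude. Hence, if the top $m$ stack symbols can be retrieved quickly at several distant instants, they are essentially recorded in the binary activity between these instants.

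The network must therefore either keep repeating the top $m$ symbols or be slow when asked for them. An adversary collects one of these two costs for each of $\Omega(\log n)$ different values of $m$.

**Theorem 1.** *If an uncoupled $\alpha$ANN with real weights accepts $L_{\rm st}$ in time $T(n)$, then $T(n)=\Omega(n\log n)$.*

*Proof.* Fix the network $\mathcal N$, assume $\alpha\ge1$, and write $\lambda_j=w_{jj}$ for $j\le\alpha$. All constants may depend on $\mathcal N$. Let $n$ be sufficiently large and put $h=\lceil\log n\rceil^2$. We may assume $T(n)\le n^2$.

The *trace* $Z$ of a segment of a computation lists, for each step, the binary states before and after the step, and whether each analog excitation is below, within, or above $\mathbb I$. Thus $Z$ is a word over an alphabet of at most $2^\kappa$ letters, for an integer constant $\kappa$, and $|Z|$ is the duration of the segment.

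Suppose that a segment of $a$ steps starts with the analog state $\mathbf y\in\mathbb I^\alpha$. Since $\mathcal N$ is uncoupled, analog neuron $j$ ends in the state
$$\lambda_j^a\,y_j+c_j\ \text{ if it has not saturated},\qquad c_j\ \text{ otherwise},\tag{1}$$
where $c_j$ depends only on the trace, and $0^0=1$. Let $R\subset\mathbb R^\alpha$ consist of the unit vectors, the rows $(w_{i1},\dots,w_{i\alpha})$ for $i\le s$, and all vectors obtained from these by replacing some entries with zeros. Define the linear forms
$$f_{\mathbf v,a}(\mathbf y)=\sum_{j=1}^\alpha v_j\lambda_j^a\,y_j ,$$
and let $\mathcal F$ be the set of the $O(h)$ forms with $\mathbf v\in R$ and $0\le a<h$.

By (1), each excitation after $a<h$ steps equals $f(\mathbf y)-\gamma$, where $f\in\mathcal F$ and $\gamma$ depend only on the neuron and the trace. Let $\Gamma$ be the finite set containing $0$, $1$, and all such numbers $\gamma$ and $\gamma+1$. Its *cells* are its points and the open intervals into which they cut $\mathbb R$. Induction on $a$ gives the following property.

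(P) Suppose that $f(\mathbf y)$ and $f(\mathbf y')$ lie in the same cell for each $f\in\mathcal F$. Then the computations from $\mathbf y$ and $\mathbf y'$, with the same binary state and the same further input, have the same trace for $h$ steps.

**The magnitudes of thresholds.** Let $r$ be the number of weights. The *norm* of a polynomial is the sum of the absolute values of its coefficients. Let $E$ be the set of nonzero values, at the weights of $\mathcal N$, of integer polynomials in $r$ variables with degree at most $h$ and norm at most $h^2$. The elements of $\Gamma$ are values of integer polynomials with degree at most $h$ and norm $O(h)$, so their nonzero differences belong to $E$. Put
$$\Delta=\{\log|e| : e\in E\},\quad k=2r\lceil\log h\rceil,\quad N=(kh+1)^r,\quad A=1+\log\left(Nh^{2kN}\right).$$
Both $N$ and $A$ are $h^{O(1)}$, and $2^k>N$.

**Claim 1.** *(a) The set $\Delta$ can be covered by $N$ intervals of length $2A$. (b) There are no $d_1,\dots,d_k\in\Delta-\Delta$ such that $d_1\ge A$ and $d_{i+1}\ge2d_i$ for all $i<k$.*

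Take any $N+1$ integer polynomials with degree at most $kh$, norm at most $h^{2k}$, and nonzero values at the weights. They involve at most $N$ monomials. By Cramer's rule and Hadamard's inequality, they satisfy a nontrivial linear relation with integer coefficients of absolute value at most $h^{2kN}$. Among the values that occur in this relation with a nonzero coefficient, the largest in modulus is at most $Nh^{2kN}$ times the second largest. So the logarithms of the moduli of some two values differ by less than $A$.

It follows that a maximal $A$-separated subset of $\Delta$ has at most $N$ points, which gives (a). For (b), write $d_i=\log|e_i/e_i'|$ with $e_i,e_i'\in E$, and form the $2^k>N$ products that contain one of $e_i,e_i'$ for each $i$. The logarithms of the moduli of any two of them differ by at least $\min_j\big(d_j-\sum_{i<j}d_i\big)\ge d_1\ge A$. This contradicts the previous paragraph and proves Claim 1.

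Call a number $x\ne0$ *resonant* if $\log|x|$ is within $3A$ of an element of $\Delta$.

**Claim 2.** *The cube $\mathbb I^\alpha$ can be colored with $h^{O(1)}$ colors so that any $\mathbf y,\mathbf y'$ of the same color either satisfy the hypothesis of (P), or have $f(\mathbf y-\mathbf y')$ resonant for some $f\in\mathcal F$.*

We first color the real line with $O(N)$ colors. The set $\Gamma$ and each of the two unbounded cells get a color of their own. For a point in a bounded cell $(\gamma,\gamma')$, the color specifies the half of the cell in which it lies, and an interval from Claim 1(a) that contains $\log(\gamma'-\gamma)$.

If $x_1<x_2$ have the same color and lie in different cells, then $x_2-x_1$ is resonant. This is clear for points of $\Gamma$. Otherwise, by symmetry, let them lie in the right halves of $(\gamma_1,\gamma_1')$ and $(\gamma_2,\gamma_2')$. Since $\gamma_1'-\gamma_1\le2^{2A}(\gamma_2'-\gamma_2)$, we have
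$$\tfrac12(\gamma_2'-\gamma_1')\le x_2-x_1\le(1+2^{2A})(\gamma_2'-\gamma_1'),$$
and $\gamma_2'-\gamma_1'\in E$.

Now let $\mathbf y\in\mathbb I^\alpha$. Consider the points $\mathbf x$ such that $f(\mathbf x)$ lies in the closure of the cell of $f(\mathbf y)$ for every $f\in\mathcal F$. They form a nonempty bounded polyhedron, because $\mathcal F$ includes the coordinates and $0,1\in\Gamma$. Choose a vertex $\mathbf p$ of it, and linearly independent $f_1,\dots,f_\alpha\in\mathcal F$ such that $f_i(\mathbf p)$ is an endpoint of the cell of $f_i(\mathbf y)$. The color of $\mathbf y$ consists of:

- the forms $f_i$, with a bit for each saying which endpoint is taken;
- the colors of the numbers $f_i(\mathbf y)$;
- the signs of $f(\mathbf y-\mathbf p)$ for all $f\in\mathcal F$.

As $O(h)$ linear forms on $\mathbb R^\alpha$ have $O(h^\alpha)$ sign patterns, there are $h^{O(1)}$ colors.

Let $\mathbf y,\mathbf y'$ have the same color. If $f_i(\mathbf y)$ and $f_i(\mathbf y')$ lie in different cells for some $i$, their difference is resonant. Otherwise, $\mathbf y$ and $\mathbf y'$ have the same vertex $\mathbf p$. For each $f\in\mathcal F$, the numbers $f(\mathbf y)$ and $f(\mathbf y')$ then both equal $f(\mathbf p)$ or lie on the same side of it, and $f(\mathbf p)$ is in the closures of both their cells. These cells therefore coincide, which proves Claim 2.

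**Quickly retrievable symbols appear in the trace.** Let $K$ denote Kolmogorov complexity relative to a fixed oracle that supplies the traces of $\mathcal N$ on all inputs. Put
$$D=2|R|(\alpha^2+\alpha+1),\qquad G=18(\kappa+1)D.$$
Let $\Lambda=\{|\lambda_1|,\dots,|\lambda_\alpha|\}\setminus\{0,1\}$, and fix $\rho\ge2$ such that $2/\rho\le|\log\mu|\le\rho/(2G)$ for all $\mu\in\Lambda$. A number $t\in[\sqrt n,n^2]$ is *regular* if $\Delta-\Delta$ does not meet $[t/\rho,\rho t]$.

A *boundary* is an instant at which $\mathcal N$ requests the first bit of an operation. It is *$(m,t)$-ready* if $m$ `pop` operations presented from there would be completed within $t$ steps.

**Claim 3.** *Let $t$ be regular and $\mathbf u\in\{0,1\}^m$. Suppose that a segment of a computation on at most $n$ input bits has a trace $Z$ with $|Z|\le Gt$. Suppose also that it contains $D$ boundaries, at least $3t$ steps apart, each of which is $(m,t)$-ready and has $\mathbf u$ on top of the stack. Then*
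$$K(\mathbf u\mid Z)=O\!\left(\frac{t\log h}{h}\right).$$

Let $t_1<\dots<t_D$ be the positions of these boundaries within $Z$. Let $U$ be the set of all words in $\{0,1\}^m$ that satisfy the hypothesis with the same $Z$ and the same positions. We can list $U$ from $Z$ and $O(\log n)$ further bits. It therefore suffices to prove
$$|U|\le n^{O(1)}\,h^{O(t/h)}.\tag{2}$$

For each word in $U$, fix a witnessing segment and give it a label with two parts. The first part lists the states, at the start of the segment, of the analog neurons with $\lambda_j\in\{0,1,-1\}$. Such a state is an integer combination of $1$ and the weights with coefficients $O(n^2)$, so this part has $n^{O(1)}$ possible values.

For the second part, consider the $j$th *probe*, which is the computation that branches off at position $t_j$ and receives only `pop` operations. For each $j\le D$, list the colors of its analog states after $0,h,2h,\dots$ steps, up to $t$. The number of labels is bounded as in (2), so it remains to show that distinct words have distinct labels.

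Suppose that two distinct words share a label. Let $\mathbf z$ be the difference of the analog states at the starts of their segments. Then $z_i=0$ unless $|\lambda_i|\in\Lambda$. For each $j$, the two $j$th probes start in the same binary state. Their traces differ within $t$ steps, because their outputs spell the two words.

Apply Claim 2 and (P) at the start of the first block of $h$ steps in which these traces differ. Until then, the two computations have had the same trace since the start of $Z$. By (1), and since $R$ is closed under replacing entries with zeros, we obtain $\mathbf v_j\in R$ and an integer $\nu_j\in[t_j,t_j+2t]$ such that
$$f_{\mathbf v_j,\nu_j}(\mathbf z)\ \text{ is resonant}.\tag{3}$$
The distances between the $\nu_j$ lie in $[t,(G+2)t]$.

At least $\alpha^2+\alpha+1$ indices $j$ share both $\mathbf v_j$ and the parity of $\nu_j$. For these indices, the number in (3) equals $\sum_{\mu\in\Lambda}C_\mu\mu^{\nu_j}$, with coefficients that do not depend on $j$ and are not all zero. Two nonzero terms $C_\mu\mu^\nu$ and $C_{\mu'}\mu'^\nu$ have moduli within a factor $2\alpha$ of each other only for $\nu$ in an interval of length $O(1)$, which contains at most one $\nu_j$.

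After discarding at most $\alpha^2$ indices, each remaining sum is thus within a factor $2$ of its largest term in modulus. Two of the remaining indices, $j$ and $j'$, have the same base $\mu$ in this term. By (3), the set $\Delta-\Delta$ contains a number within $6A+2$ of $|\nu_j-\nu_{j'}|\cdot|\log\mu|$. Since $A=o(t)$, this number lies in $[t/\rho,\rho t]$, contrary to the regularity of $t$. Claim 3 follows.

**The adversary.** Define the *value* of a trace as $\Phi(Z)=(\kappa+1)|Z|-K(Z)$. For traces of length at most $n^2$, we have
$$|Z|-O(1)\le\Phi(Z)\le(\kappa+1)|Z|,\tag{4}$$
$$\Phi(ZZ')\ge\Phi(Z)+\Phi(Z')-O(\log n).\tag{5}$$
We also use the symmetry of information [5], which states that $K(\mathbf u)+K(Z'\mid\mathbf u)=K(Z')+K(\mathbf u\mid Z')+O(\log n)$ for words of length $n^{O(1)}$. Describing $ZZ'$ by giving first $Z$, then $\mathbf u$, and then $Z'$, we obtain
$$\Phi(ZZ')\ge\Phi(Z)+\Phi(Z')+K(\mathbf u)-K(\mathbf u\mid Z)-K(\mathbf u\mid Z')-O(\log n).\tag{6}$$

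Fix a binary word $X$ of length $\lfloor n/4\rfloor$ with $K(X)\ge|X|$. We view it as stack contents with the top on the left. Each prefix $\mathbf u$ of $X$ satisfies $K(\mathbf u)\ge|\mathbf u|-O(\log n)$.

Let $m_i=2\lceil\sqrt n\,\rceil G^i$, and let $I=\Theta(\log n)$ be the largest index with $m_I\le n/4$. Put $\beta_0=1$ and
$$\ell_i=3\beta_im_i,\qquad \beta_{i+1}=\begin{cases}\beta_i+1/(4G)&\text{if $\ell_i$ is regular,}\\ \beta_i-n^{-1/3}&\text{otherwise.}\end{cases}$$
In the range $i\le I$, we have $1/2\le\beta_i=O(\log n)$ and $\sqrt n\le\ell_i\le n^2$, and the numbers $\ell_i$ at least double at each step.

Each irregular $\ell_i$ yields an element of $\Delta-\Delta$ in $[\ell_i/\rho,\rho\ell_i]$, and this element exceeds $A$. Keeping every $\lceil\log(2\rho^2)\rceil$th of these elements gives a sequence that at least doubles at each step. By Claim 1(b), only $O(k)=O(\log\log n)$ of the $\ell_i$ are irregular. Hence
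$$\beta_I=\Omega(\log n).\tag{7}$$

**Claim 4.** *Let $i\le I$, and consider any boundary with stack contents $X$ that is reached after at most $n/2-m_i$ operations. Then some $m_i$ further operations restore $X$ and produce a trace of value at least $\beta_im_i$.*

For $i=0$, take $m_0$ `skip` operations. They last at least $2m_0$ steps, so (4) suffices.

For the induction step, we concatenate $G$ groups of $m_i$ operations, each of which restores $X$. Let $Z$ be the whole trace. If $\ell_i$ is irregular, take every group from the induction hypothesis. By (5), the loss is $O(\log n)\le n^{-1/3}m_{i+1}$.

If $\ell_i$ is regular, we must achieve
$$\Phi(Z)\ge G\beta_im_i+m_i/4.\tag{8}$$
Put $m=m_i/2$ and choose the groups one after another. If the current boundary is $(m,\ell_i)$-ready, take the group from the induction hypothesis. Otherwise, pop $m$ symbols and push them back. By (4), a group of the second kind has value at least $\ell_i-O(1)\ge\beta_im_i+m_i-O(1)$. So if any such group occurs, (8) follows from (5). If $|Z|>G\ell_i$, then (8) follows directly from (4).

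In the remaining case, every group starts at a ready boundary and $|Z|\le G\ell_i$. By (4), every group lasts at least $\ell_i/(3(\kappa+1))$ steps, so any $9(\kappa+1)$ consecutive groups last at least $3\ell_i$ steps. Write $Z=Z'Z''$, where each part comprises $G/2$ groups. Both parts satisfy the hypothesis of Claim 3 with $t=\ell_i$ and the prefix $\mathbf u$ of $X$ of length $m$. Therefore
$$K(\mathbf u\mid Z')+K(\mathbf u\mid Z'')=O\!\left(\frac{m\log\log n}{\log n}\right)=o(m).$$
Now (5) and (6) give $\Phi(Z)\ge G\beta_im_i+m-o(m)$. This implies (8) and proves Claim 4.

Finally, push $X$ and apply Claim 4 with $i=I$. The input has at most $n$ bits, and $m_I>n/(4G)$. By (4) and (7),
$$T(n)\ge\frac{\beta_Im_I}{\kappa+1}=\Omega(n\log n).\qquad\square$$

## 4 Uncoupled Analog Neurons Need Only Logarithmic Overhead

An analog neuron with self-loop weight $2$ shifts its digits toward the leading position. Adding an irrational weight whose nonzero digits are sparse therefore makes a symbol reappear after each of infinitely many delays. We use these delays to keep blocks of the stack circulating, with longer periods for deeper blocks. The main task is to keep the unwanted reappearances, and the carries they cause, away from the symbols that we need.

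**Theorem 2.** *There is an absolute constant $\alpha$ such that every language accepted by a deterministic multitape Turing machine in time $T(n)$ is accepted in time $O(T(n)\log T(n))$ by an uncoupled $\alpha$ANN with computable real weights.*

*Proof.* The binary neurons implement a finite control that works in *macrosteps* of $g$ steps. Put $B=2^g$. A *register* with a decidable set $S$ of positive integers, called its *taps*, holds a number $z\in[0,1)$. In each macrostep, the control reads $\lfloor Bz\rfloor$. It then either clears $z$ to $0$, or *writes* a symbol $u\in\{0,\dots,B/2-1\}$ by setting
$$z\leftarrow(Bz+u\theta)\bmod1,\qquad\text{where }\ \theta=\sum_{d\in S}B^{-d}.\tag{9}$$
Writing $0$ is the same as not writing.

A register is realized by one analog neuron with self-loop weight $2$, whose state at the start of a macrostep is $B^{-2}z$. Threshold gates first determine $\lfloor Bz\rfloor$. The control then adds the appropriately scaled value of $u\theta$. Further gates determine the integer part in (9), which is subtracted in the last step. The state stays in $\mathbb I$ throughout, and a large negative input clears it.

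Every Boolean function has a threshold circuit of depth two. Thus a macrostep, including a possible input request, needs only an absolute constant number of steps. We may therefore choose $g$ so large that all the alphabets below have fewer than $B/2$ letters. No edge joins two registers.

A symbol written in macrostep $\tau$ is said to *echo* in the macrosteps $\tau+d$ for $d\in S$. At a given moment, let $e_j$ be the sum of the echoes due $j$ macrosteps later, over all symbols written since the last clearing. By (9), we have $z=\sum_{j\ge0}e_jB^{-j-1}\bmod1$. Hence the control reads $e_0$ provided that
$$e_0<B\qquad\text{and}\qquad\sum_{j\ge1}e_jB^{-j}<1.\tag{10}$$

One register is never written. An initially active neuron loads it with $\sum_{j\geq 0} a_jB^{-j-1}$, where $a_0,a_1,\dots<B/2$ is a computable sequence of our choice. In this way the control receives an instruction $a_j$ in each macrostep, and it can follow any computable schedule that does not depend on the input.

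**Claim 5.** *Let $\mathcal U$ be a deterministic machine with finitely many stacks. There is a set of $218$ registers with the following property. For every sufficiently large power of two $m$, a schedule computable from $m$ runs $\mathcal U$ on these registers for $2^m$ macrosteps, starting from empty stacks, at the rate of one step per $\Theta(m)$ macrosteps.*

Define $b_0=16$ and $b_{q+1}=2^{b_q}$. Choose $q$ so that $b=b_q$ satisfies $b\le m<2^b$. A *word* consists of $b$ symbols, a *cycle* of $2b$ macrosteps, and a *frame* of $F=cm$ cycles, where $c\ge8$ is a sufficiently large constant power of two. Frames, and cycles within a frame, are numbered from $0$. Words are always written in the first half of a cycle. Each frame will perform $b$ evenly spaced steps of $\mathcal U$, which gives the required rate.

**The tops of the stacks.** Consider a cleared register with taps $\{2b_p-1: p\ge0\}$, and write a word into it. The tap $2b-1$ returns each symbol one macrostep before its position in the next cycle. The smaller taps are less than $b$, so their echoes have ended by then. The other taps are more than $b$ apart, so their echoes do not overlap. Thus (10) holds while the word returns.

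Two such registers, written and cleared alternately, form a *buffer*. Over the multi-track word in the buffer, the control can make one finite-state pass per cycle, with one symbol of lookahead.

Pad each stack with infinitely many blanks at the bottom. Its upper part is kept on three tracks of the buffer, which are filled in order starting from the lowest symbol. The rest is regarded as a stack of words. Initially, the upper part consists of $b$ blanks.

If the upper part has length in $[b,2b)$, then $b$ steps of $\mathcal U$ can be performed on it, with $O(1)$ passes each. Its length is then in $[0,3b)$. In cycle $0$ of the next frame, we return the length to $[b,2b)$ by shifting tracks and pushing or popping at most one word. It remains to implement a stack of words with one operation in each frame $t\ge1$. Different stacks use parallel tracks.

**The levels.** We divide the stack of words, from the top down, into levels $i=0,1,\dots$. Level $i$ consists of $c_i$ *blocks* of $2^i$ words each, and initially $c_i=4$. At time $t\ge1$, the requested operation is applied to the top of level $0$. Simultaneously, for every $i$ such that $2^{i+1}$ divides $t$, we apply these rules to the old counts:

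- If $c_i\ge6$, the two bottom blocks of level $i$ are joined to form the top block of level $i+1$.
- If $c_i\le2$, the top block of level $i+1$ is split to form the two bottom blocks of level $i$.

These rules send a count in $[1,7]$ into $[3,5]$. Before they next apply to level $i$, its top gains or loses one block at most twice. Hence $1\le c_i\le7$ at all times, and the simultaneous moves involve distinct existing blocks. Level $i$ changes only at multiples of $2^i$.

Let the *record* $Q(i,t)$ contain, on parallel tracks, word number $t\bmod2^i$ of each block of level $i$ after the update at time $t$. Each of its $b$ symbols also carries $c_i$. For $t<2^i$, the record is a known constant. For $t\ge2^i$, write $t=t_0+x$, where $2^i$ divides $t_0$ and $0\le x<2^i$. The data needed to determine $Q(i,t)$, as they stood before time $t_0$, are found as follows:

- The count and word $x$ of the blocks of level $i$ are in $Q(i,t-2^i)$.
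- For $i\ge1$, the count and word $x\bmod2^{i-1}$ of the blocks of level $i-1$ are in $Q(i-1,t-2^{i-1})$ if $x<2^{i-1}$, and in $Q(i-1,t-2^i)$ otherwise.
- Level $i+1$ matters only if $2^{i+1}$ divides $t_0$. In that case, words $x$ and $x+2^i$ of its blocks are in $Q(i+1,t-2^{i+1})$ and $Q(i+1,t-2^i)$.

The schedule tells the control which case applies, and the control computes $Q(i,t)$ from these records symbol by symbol. For $i=0$, it also takes a pushed word from the buffer or delivers a popped word to it. Only the levels $i<m$ are needed within $2^m$ macrosteps. We compute $Q(i,t)$ in cycle $3i$ of frame $t$.

**Delivering the records.** For $\delta,\varepsilon\in\{-1,0,1\}$, it now suffices to deliver $Q(i,t)$ to cycle $3(i+\delta)$ of frame $t+L$, where $L=2^{i+\varepsilon}$. We do this only when $0\le i+\delta<m$ and $i+\varepsilon\ge0$. The required delay is $2b(LF+3\delta)$ macrosteps. We use the tap set
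$$S_\delta=\{\,2b_p(2^k+3\delta)\ :\ p\equiv q\ (\mathrm{mod}\ 3),\ \ 2\le k\le b_{p+1}\,\}.$$
It contains every required delay below $2^m$. The taps with index $p$ lie in $[2b_p,b_{p+3})$. Thus those with $p<q$ are less than $b$, and those with $p>q$ exceed $2^m$.

For each pair $(\delta,\varepsilon)$, we use eight registers with taps $S_\delta$. The record $Q(i,t)$ is written to the one with the address
$$\big(i\bmod2,\ \ \lfloor2t/L\rfloor\bmod4\big).\tag{11}$$
Allowing for the three values of $q\bmod3$, and including the buffer, we have $9\cdot8\cdot3+2=218$ registers, none of which depends on $m$. We check that no other echo occurs in the chosen register during the destination cycle.

1. A tap less than $b$ echoes within the cycle of writing. The only record written in the destination cycle is $Q(i+\delta,t+L)$. Its address differs from (11) in the first component if $\delta\ne0$, and in the second if $\delta=0$.
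2. A tap $2b(2^k+3\delta)$ with $2^k<F$ takes a word written in cycle $3i'$ to cycle $3(i'+\delta)+2^k$ of the same frame, since $3m+F/2<F$. This cycle number is not divisible by $3$.
3. A tap $2b(L'F+3\delta)$, where $L'$ is a power of two, can bring only $Q(i,t')$ with $t'=t+L-L'$. If $L'\ge2L$, then $t'\equiv t+L\pmod{2L}$. If $L'\le L/2$, then $L/2\le t'-t<L$. In both cases, the second component of the address differs from (11). So $L'=L$.

It remains to verify (10) while the record is read. The echoes within the destination cycle contribute at most $(B/2)/(B-1)\le2/3$ to the sum. Later cycles begin more than $b$ macrosteps ahead. Since $S_\delta$ has $O(\log x)$ elements below $x$, and $m<2^b$, the later cycles contribute
$$\sum_{j>b}O\big(B(m+\log j)\big)B^{-j}=O\big((2/B)^b\big).$$
This is less than $1/3$ when $m$, and hence $b$, is large. Claim 5 is proved.

**Unbounded computations.** Let $\mathcal M$ be the given Turing machine. Put $J_p=2^{2^p}$ and fix a large $p_0$. For each $p\ge p_0$, we run a copy $\mathcal U_p$ of the machine described below from macrostep $J_p$ to macrostep $J_{p+2}$, using Claim 5 with $m=2^{p+2}$. Each tape is represented by two stacks. Two sets of registers are used alternately and cleared before reuse, so $\alpha=2\cdot218+1=437$ suffices.

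The machine $\mathcal U_p$ first receives from its predecessor a list of the input bits read so far. For $p=p_0$, this list is empty. It then simulates $\mathcal M$ from the beginning and answers its input requests from the list while the list lasts. Later requests, with their verdicts, are passed to the neurons nxt and out, and the new bits are appended to the list.

In macrostep $J_{p+1}$, the schedule tells $\mathcal U_p$ to stop and to send its list to $\mathcal U_{p+1}$. The bits pass one at a time through the finite control, and each machine idles while it waits for the other. The list has $O(J_{p+1}/2^p)$ bits, and each takes $O(2^p)$ macrosteps. So the transfer ends by macrostep $O(J_{p+1})$, which precedes $J_{p+2}=J_{p+1}^2$ when $p_0$ is large.

Consequently, there is a constant $C$ such that the first $T$ steps of $\mathcal M$ are completed by macrostep $C(J_p+2^pT)$, provided that this number is at most $J_{p+1}$. Take the least such $p\ge p_0$. If $p=p_0$, the time is $O(T)$. Otherwise, minimality gives $J_p<C(\sqrt{J_p}+2^{p-1}T)$. Thus $J_p=O(2^pT)$ and $2^p=\log J_p=O(\log T)$, so the time is $O(T\log T)$. $\square$

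Every deterministic context-free language is accepted by a deterministic pushdown automaton that reads its entire input and makes linearly many moves [1]. Theorems 1 and 2 therefore answer the question posed in the introduction.

**Corollary 1.** *Every deterministic context-free language over $\{0,1\}$ is accepted in time $O(n\log n)$ by an uncoupled network with real weights. For $L_{\rm st}$, this time is optimal regardless of the number of analog neurons, whereas two coupled analog neurons with rational weights accept $L_{\rm st}$ in time $O(n)$.*

## 5 Conclusion

The exchange of analog values in Šíma's two-neuron stack cannot be removed without a loss of time, and additional uncoupled neurons do not compensate for it. With real weights, the loss is exactly a logarithmic factor.

Three questions remain open. Our upper bound uses many analog neurons, and we do not know the least number that achieves time $O(n\log n)$ for $L_{\rm st}$. It also uses irrational weights, so the lower bound may not be tight for rational ones. Finally, the two neurons in [13] lie on a common cycle. It would be interesting to know whether a stack can be kept in linear time when the links between distinct analog neurons form an acyclic graph.
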